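\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbf{I}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Regress}{\textnormal{\textsc{Regress}}}
\newcommand{\Probe}{\textnormal{\textsc{Probe}}}
\newcommand{\Top}{\textnormal{\textsc{Top}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

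\title{Minimax Regret of Confounded Kernelized Bandits\\ up to Constant Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a confounded kernelized bandit, the noise in the reward also influences the context. Gong and Zhang treated this model with an observed instrumental variable and obtained regret proportional to $\sqrt K$ for $K$ actions. We determine the minimax regret up to constant factors, jointly in $K$ and the horizon $T$, for both types of kernel that they consider. If the eigenvalues under uniformly random actions decay as $j^{-2\nu/d}$ with $\nu>d/2$, it is
\[
\Theta\Big(\min\Big\{T,\ K^{\frac{d}{4\nu+2d}}\,T^{\frac{\nu+d}{2\nu+d}}\Big\}\Big).
\]
The exponent of $K$ is below $1/4$, and no logarithm appears. For a kernel of rank $\tilde d\ge\log_2K$, it is $\Theta(\min\{T,\sqrt{\tilde dT\log K}\})$. Our algorithm needs no observed instrument, no invertibility condition and no knowledge of the context distribution. The lower bounds hold even without confounding. We also give high-probability bounds and a guarantee for misspecified kernels.
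\end{abstract}

\section{Introduction}

A contextual bandit learner sees a context, chooses one of $K$ actions and receives a noisy reward. Kernels allow it to share information among contexts and actions. The usual analysis requires the noise to be centered given the context, which fails when a hidden variable drives both.

Gong and Zhang \cite{GZ} studied this situation for i.i.d.\ contexts and a reward function in a reproducing kernel Hilbert space (RKHS). They assume an observed instrumental variable and the invertibility of certain covariance operators. For an RKHS of dimension $\tilde d$, their main regret bound \cite[Theorem 4.1]{GZ} is
\begin{equation}\label{eq:old1}
\mathcal O\Big(\sqrt{K\tilde dT\log(2\log^2(T)/\delta)}\Big)
\end{equation}
with probability $1-\delta$. The hidden constant depends on the inverses of those operators. For eigenvalues of order $j^{-2\nu/d}$, their extension \cite[Appendix D.3]{GZ} is
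\begin{equation}\label{eq:old2}
\sqrt K\;T^{\frac{\nu+d}{2\nu+d}}\;\mathrm{polylog}(T/\delta).
\end{equation}
They ask whether $\sqrt K$ can be lowered to $\sqrt{\log K}$, whether realizability can be dropped, and what lower bound holds for general kernels.

\paragraph{Contributions.}
Our main result, Theorem~\ref{thm:main}(a), is a regret bound for every eigenvalue sequence in which neither $\log K$ nor $\log T$ appears. We also prove a lower bound for every eigenvalue sequence (Theorem~\ref{thm:lower}). The two agree up to constants for a class of spectra that includes polynomial decay (Corollary~\ref{cor:minimax}). In particular, the factor $\sqrt K\,\mathrm{polylog}(T)$ in \eqref{eq:old2} becomes $K^{d/(4\nu+2d)}$, and this is optimal. To our knowledge, this rate is new even without confounding.

In finite dimension the same scheme improves \eqref{eq:old1} to $C\sqrt{\tilde dT\log K\log(2/\delta)}$ with a universal constant $C$. Thus $\sqrt{\log K}$ can replace $\sqrt K$ in \eqref{eq:old1}, but not in \eqref{eq:old2}. Finally, we prove an oracle inequality without realizability. None of these bounds uses an observed instrument.

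\subsection{Related Works}

\emph{Confounded Rewards.}
The fact that the learner's own randomization can cancel an action-independent confounder is due to the semiparametric bandit literature \cite{Greenewald,KWS}. For linear rewards, regret $\tilde{\mathcal O}(\tilde d\sqrt T)$ is known for changing features \cite{KWS}, and $\tilde{\mathcal O}(\sqrt{\tilde dT\log K})$ for fixed features \cite{KKO}. Carranza et al.\ \cite{Carranza} handle general function classes by inverse gap weighting, at the cost of a factor $\sqrt K$.

\emph{Kernelized Bandits.}
Without confounding, the closest guarantees are of two kinds. Reductions to regression \cite{FR,SX} give bounds of the form \eqref{eq:old2}. Qin and Zhang \cite{QZ} extend these reductions to large action spaces through a per-context complexity measure. SupKernelUCB \cite{Valko} instead pays for the information gain, which gives $\tilde{\mathcal O}(T^{1/2+d/(4\nu)})$ on a Sobolev space of order $\nu$. Our rate is polynomially smaller than both this and \eqref{eq:old2} when $K=T^x$ with $0<x<d/(2\nu)$. For lower bounds without contexts, see \cite{Scarlett,MS}.

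\emph{Linear and Misspecified Models.}
For unconfounded linear rewards and i.i.d.\ contexts, the rate $\sqrt{\tilde dT\log K}$ is attained up to further logarithms in \cite{RYZ,ZJZ}. Contexts that are not i.i.d.\ are strictly harder \cite{LWZ,Jin}. Krishnamurthy et al.\ \cite{KHA} adapt to an unknown misspecification, measured under the worst of a family of policies, with $\sqrt K$ in the estimation term. We measure it under the uniform policy only, and our estimation term is logarithmic in $K$ for finite rank.

\emph{Borrowed Techniques.}
Our regression includes the query point in the design, as in \cite{Vovk,AW}. Its analysis uses exchangeability \cite{FW} and the log-determinant bound on sequential leverage scores \cite{CMP}. The algorithm builds on inverse gap weighting \cite{AL,FR,SX}, median elimination \cite{EMM}, Clarkson's reweighting \cite{Clarkson}, ridge leverage scores \cite{AM}, and a variance bonus like that of Exp3.P \cite{ACFS}. The lower bounds use standard testing arguments \cite{ACFS,RZ}. The new ingredients are a regression ordered by sampling rate and an elimination scheme whose progress is measured in leverage.

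\paragraph{Overview.}
Section~\ref{sec:problem} gives the model. Section~\ref{sec:methods} presents the estimator and the algorithm, and Section~\ref{sec:regret} states the regret bounds. All proofs are in the appendices.

\paragraph{Notations.}
The letter $C$ denotes a universal constant that may change between lines. We write $\one_a$ for the $a$th basis vector of $\mathbb R^K$, $\Id$ for the identity operator and $x_+=\max\{x,0\}$. A \emph{sub-policy} $p$ assigns to each context $c$ a nonnegative vector $p(c)\in\mathbb R^K$ of total mass $|p(c)|\le1$. It is a \emph{policy} if the mass is always one. Its normalization is $\bar p=p/|p|$, where the zero vector normalizes to zero. For a function $g(c,a)$, put
\[
\ip pg=\sum_ap(c,a)g(c,a),\qquad p[g]=\E\ip pg .
\]
The expectation is over a fresh context $c$, independent of all data, and over any randomness in $p$ and $g$.

\section{Problem Formulation}\label{sec:problem}

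\subsection{The Confounded Bandit Model}

There are $K\ge2$ actions. The pairs $(c_t,e_t)$ of context and noise are i.i.d.\ with an unknown law. In round $t$ the learner sees $c_t$, chooses $a_t$ using the past and its private randomness, and observes
\[
y_t=f(c_t,a_t)+e_t .
\]
The function $\E[e_t\mid c_t]$ need not vanish or be smooth. Let $a^*(c)$ be the first maximizer of $f(c,\cdot)$, and define
\[
\Delta(c,a)=f(c,a^*(c))-f(c,a),\qquad \Reg(T)=\sum_{t=1}^T\Delta(c_t,a_t).
\]

\begin{assumption}[Scale]\label{as:scale}
$|f|\le1$, and $\E[e_t^2\mid c_t]\le1$ almost surely.
\end{assumption}

This assumption is in force throughout. The bounded rewards and noise of \cite{GZ} satisfy it after rescaling.

The learner is given a bounded measurable kernel $k$ on context--action pairs, with separable RKHS $\cH$ and feature map $\phi$. Let $S_c=\sum_a\phi(c,a)\otimes\phi(c,a)$ and $S=\E S_c$. Then $S/K$ is the uncentered covariance operator under uniformly random actions. The norm $\|\cdot\|_{L^2}$ refers to the same distribution.

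\begin{assumption}[Spectrum]\label{as:spec}
The learner knows a nonincreasing summable sequence $\mu=(\mu_j)_{j\ge1}$ such that the $j$th largest eigenvalue of $S/K$ is at most $\mu_j$.
\end{assumption}

We assume nothing about the eigenfunctions or about the spectrum under other policies. For $\lambda>0$ and $\gamma\in(0,1]$, define
\begin{gather*}
\Gamma(\lambda)=\sum_j\log\Big(1+\frac{K\mu_j}\lambda\Big),\qquad
D_\gamma(\lambda)=\sum_j\min\Big\{\frac{K\mu_j}\lambda,\Big(\frac{K\mu_j}\lambda\Big)^\gamma\Big\},\\
\beta(\lambda)^2=2\inf_{g\in\cH}\big\{K\|f-g\|_{L^2}^2+\lambda\|g\|_\cH^2\big\}.
\end{gather*}
For a map $A$ from contexts to sets of actions, let
\[
S_A=\E_c\sum_{a\in A(c)}\phi(c,a)\otimes\phi(c,a),\qquad
\Gamma_A(\lambda)=\log\det(\Id+S_A/\lambda)\le\Gamma(\lambda).
\]
We allow $\lambda=0$ only when $f\in\cH$ and $1\le\dim\cH=\tilde d<\infty$. Then $\beta(0)=0$, we set $\Gamma(0)=\Gamma_A(0)=\tilde d$, and Assumption~\ref{as:spec} is not needed.

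\subsection{Randomization as an Instrument}

Fix a sub-policy $p$ and a fallback policy $\pi$. To \emph{sample from $(p,\pi)$} at context $c$ means the following. With probability $|p(c)|$, play $a\sim\bar p(c)$ and record $\zeta=\one_a-\bar p(c)$. Otherwise play from $\pi(c)$ and record $\zeta=0$. Given $c$, the vector $\zeta$ is centered and independent of the noise. Therefore
\begin{equation}\label{eq:iv}
\E[y\zeta\mid c]=H(c)f(c,\cdot),\qquad
H(c):=\E[\zeta\zeta^\top\mid c]=\sum_ap(c,a)(\one_a-\bar p(c))(\one_a-\bar p(c))^\top .
\end{equation}
This identifies differences between actions at the same context. It does not identify $f$ itself, but regret depends only on these differences.

\section{Methods}\label{sec:methods}

The part of $f$ outside the leading eigenspaces is small on average over actions. A learner may concentrate on actions where that part is large, and least squares can then spread the error to other actions. We first construct an estimator whose bias is bounded independently of the sampling probabilities. We then find good actions without a union bound over them.

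\subsection{Ordered Contrast Regression}

The routine $\Regress(p,\pi,n,\lambda)$ takes a real budget $n>0$. It sets $N=\lfloor n\rfloor+1$ and samples from $(p,\pi)$ for $N-1$ rounds, obtaining $(c_i,\zeta_i,y_i)_{1\le i<N}$. It returns two functions $\hat f$ and $v$, evaluated at a query context $c_0$ as follows.

For $0\le i<N$, let $(h_j,u_j)_{j\in\cE_i}$ be the positive eigenvalues of $H(c_i)$ with orthonormal eigenvectors, chosen by a fixed measurable rule. The index sets $\cE_i$ are disjoint. We view $u_j$ as a contrast between actions that is sampled at rate $h_j$. For $j\in\cE_i$, its feature and label are
\[
\psi_j=\sum_au_j(a)\phi(c_i,a),\qquad
Y_j=\begin{cases}y_i\ip{u_j}{\zeta_i}/h_j,&i\ge1,\\0,&i=0.\end{cases}
\]
If $\lambda>0$, each contrast is predicted by unweighted ridge regression on \emph{the contrasts sampled at least as often as itself}:
\[
W_j=N\lambda\Id+\sum_{l:\,h_l\ge h_j}\psi_l\otimes\psi_l,\qquad
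\alpha_{jl}=\ind{h_l\ge h_j}\ip{\psi_j}{W_j^{-1}\psi_l}_\cH .
\]
If $\lambda=0$, there is no bias to control. We then set $W=\sum_lh_l\psi_l\otimes\psi_l$ and $\alpha_{jl}=h_l\ip{\psi_j}{W^\dagger\psi_l}_\cH$, with $W^\dagger$ the pseudoinverse. In both cases, for $a\in\supp p(c_0)$,
\[
\chi_l(a)=\sum_{j\in\cE_0}\ip{u_j}{\one_a-\bar p(c_0)}\alpha_{jl},\qquad
\hat f(c_0,a)=\sum_l\chi_l(a)Y_l,\qquad
v(c_0,a)=4\sum_l\frac{\chi_l(a)^2}{h_l}.
\]

\begin{theorem}\label{thm:regress}
Fix $p$, and let $A=\supp p$ and $f_p=f-\ip{\bar p}f$. On $A$ we have $\hat f=f_p+b+\xi$, where $b$ and $v$ depend on the data only through the contexts. For a fresh context $c_0$,
\[
\E[\xi(c_0,a)^2\mid c_0,\dots,c_{N-1}]\le v(c_0,a),\qquad
p[v]\le\frac{4\Gamma_A(\lambda)}n,\qquad
\E\max_{a\in A(c_0)}b(c_0,a)^2\le\beta(\lambda)^2 .
\]
An empty maximum is zero.
\end{theorem}

\subsection{Algorithm Design}

The algorithm has parameters $\lambda\ge0$ and $D\ge1$, two positive integers $J$ and $R$, and a prior $\omega$ over actions.

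\paragraph{Scoring actions.}
The routine \Probe\ (Algorithm~\ref{alg:probe}) scores the actions in the support of a sub-policy $w$. It first estimates their gaps to an incumbent policy $\pi$, so that poor actions are rarely played. Its last regression involves only $\supp w$. That regression is more accurate when $\Gamma_{\supp w}$ is small, and $\theta\le1$ is the intended gain in accuracy.

\begin{algorithm}[ht]
\caption{$\Probe(w,\pi,n,\theta)$}\label{alg:probe}
\begin{algorithmic}[1]
\State Set $\epsilon=\sqrt{D/n}$, and let $M$ be the least positive integer with $2^{M-1}\epsilon\ge1$
\State Set $G_1=0$, and write $\epsilon_i=2^{M-i}\epsilon$ and $w_i=w\,\epsilon_i/(\epsilon_i+G_i)$
\For{$i=1,\dots,M-1$}
\State $(\hat f,v)\gets\Regress((\pi+w_i)/2,\ \pi,\ 4^{i-M}n,\ \lambda)$
\State $U_i\gets\hat f+v/\sigma-\sigma$, where $\sigma=(\epsilon_i+G_i)/5$
\State $G_{i+1}\gets(\ip\pi{\hat f}-U_i)_+$ on $\supp w$
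\EndFor
\State $(\hat f,v)\gets\Regress(w_M/2,\ \pi,\ n,\ \theta^2\lambda)$
\State \Return $U=\hat f+v/\sigma-\sigma$, where $\sigma=\theta(\epsilon+G_M)$
\end{algorithmic}
\end{algorithm}

\paragraph{Marking actions.}
At a context where $|w|=1$, define $\tau=\Top(w,U)$ as follows. Go through $\supp w$ in decreasing order of $U$, breaking ties by index. Give each action $a$ mass $16w(a)$ until the total reaches one, with a partial amount for the last action if necessary. An action in $\supp w$ is \emph{marked} if it receives its full amount. Where $w=0$, set $\tau=0$. Three properties are immediate where $|w|=1$:
\begin{itemize}
\item[(T1)] $\tau$ maximizes $\ip qU$ over probability vectors $q\le16w$;
\item[(T2)] the marked actions have $w$-mass at most $1/16$;
\item[(T3)] every unmarked $a\in\supp w$ satisfies $U(a)\le\ip\tau U$.
\end{itemize}

\paragraph{The prior.}
The \emph{uniform prior} is $\omega=1/K$. The \emph{leverage prior} is built from $N$ earlier contexts. With $\hat S=N^{-1}\sum_{i=1}^NS_{c_i}$, put
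\[
\rho(c,a)=\ip{\phi(c,a)}{(\hat S+\lambda\Id)^{-1}\phi(c,a)}_\cH,\qquad\rho(c)=\sum_a\rho(c,a),
\]
\begin{equation}\label{eq:prior}
\omega(c,a)=\frac{\ind{\rho(c)\le N}}2\Big(\frac1K+\frac{\rho(c,a)}{\rho(c)}\Big),
\end{equation}
reading $0/0$ as $1/K$. Sets of small mass under this prior have small $\Gamma_A$ (Lemma~\ref{lem:lev}).

\paragraph{The tournament.}
Each epoch of Algorithm~\ref{alg:main} builds nested sets $A_0\supseteq A_1\supseteq\cdots$ whose prior mass falls geometrically. At each level, either the best action survives or at least half of the candidates $\tau_{r,s}$ score as well as it does. A backward pass then merges the candidates. Under the leverage prior, later levels are both shorter and more accurate. Their costs and errors form geometric series, which is why no $\log K$ arises.

\begin{algorithm}[ht]
\caption{Tournament with an Epoch Schedule}\label{alg:main}
\begin{algorithmic}[1]
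\State Play one arbitrary round (epoch $0$), and let $\pi_1$ be uniform
\For{epoch $m=1,2,\dots$, of length $2^m$}
\State Form $\omega$, using the contexts of epoch $m-1$ for the leverage prior
\State Set $A_0=\supp\omega$, $n_r=4^{-r}2^m/(4J)$ and $\theta_r=16^{-r}$
\For{level $r=0,\dots,R-1$}
\State $\Omega(c,a)\gets\omega(c,a)\ind{a\in A_r(c)}$
\For{$s=1,\dots,J$}
\State Let $w$ be the normalization of $\Omega$ at each context
\State $\tau_{r,s}\gets\Top(w,\Probe(w,\pi_m,n_r,\theta_r))$
\State Multiply $\Omega(c,a)$ by $16$ wherever $a$ is marked at $c$
\EndFor
\State Let $A_{r+1}(c)$ contain the actions marked at $c$ in more than $J/2$ of these steps
\EndFor
\State $\pi^{(R)}\gets0$
\For{$r=R-1,\dots,0$}
\State Let $w$ be the normalization of $\pi^{(r+1)}+J^{-1}\sum_s\tau_{r,s}$ at each context
\State $\pi^{(r)}\gets\Top(w,\Probe(w,\pi_m,n_r,\theta_r))$
\EndFor
\State Play $\pi_m$ in the remaining rounds of the epoch
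\State Let $\pi_{m+1}$ equal $\pi^{(0)}$ where $\omega(c)\ne0$, and be uniform elsewhere
\EndFor
\end{algorithmic}
\end{algorithm}

All sets and policies are functions of the context. They are evaluated at a new context by replaying the stored regressions in order. This takes polynomially many kernel evaluations, linear solves and $K\times K$ eigendecompositions. The policy changes $\mathcal O((J+\log K)\log^2T)$ times for the parameters below.

\section{Regret Analysis}\label{sec:regret}

\paragraph{Regret Upper Bound.}
We use three parameter settings.
\begin{center}
\begin{tabular}{clllll}
\toprule
&prior&$\lambda$&$D$&$J$&$R$\\
\midrule
(a)&leverage&positive&$1+5D_\gamma(\lambda)/\gamma$&$\lceil16+8/\gamma\rceil$&least with $2^{JR}>2K$\\
(b)&uniform&$0$&$\tilde d$&$\lfloor\log_2K\rfloor+1$&$1$\\
(c)&uniform&positive&$1+\Gamma(\lambda)$&$\lfloor\log_2K\rfloor+1$&$1$\\
\bottomrule
\end{tabular}
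\end{center}

\begin{theorem}[Main theorem]\label{thm:main}
With the corresponding parameters, Algorithm~\ref{alg:main} satisfies the following for all $T\ge1$ and $K\ge2$.
\begin{itemize}
\item[(a)] If Assumption~\ref{as:spec} holds and $f\in\cH$, then for any $\lambda>0$ and $\gamma\in(0,1]$,
\[
\E\,\Reg(T)\le C\Big(T\sqrt\lambda\,\|f\|_\cH+\gamma^{-1}\sqrt{T(1+D_\gamma(\lambda))}\Big).
\]
\item[(b)] If $f\in\cH$ and $\dim\cH=\tilde d$, then $\E\,\Reg(T)\le C\sqrt{\tilde dT\log K}$.
\item[(c)] If Assumption~\ref{as:spec} holds, then for any $\lambda>0$, whether or not $f\in\cH$,
\[
\E\,\Reg(T)\le C\Big(T\beta(\lambda)+\sqrt{T(1+\Gamma(\lambda))\log K}\Big).
\]
\end{itemize}
\end{theorem}

To illustrate (c), let $k(x,x)\le1$ and $\dim\cH=\tilde d$. Suppose $f$ is within $L^2$ distance $\varepsilon$ of the unit ball of $\cH$. Taking $\mu_j=\ind{j\le\tilde d}$ and $\lambda=1/T$ gives, without knowledge of $\varepsilon$,
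\begin{equation}\label{eq:agn}
\E\,\Reg(T)\le C\Big(\varepsilon\sqrt K\,T+\sqrt{\tilde dT\log K\log(KT)}\Big).
\end{equation}

For fixed parameters, each bound in Theorem~\ref{thm:main} has the form $B_1T+B_2\sqrt T$. With bounded noise, as in \cite{GZ}, it has a high-probability version.

\begin{corollary}\label{cor:hp}
Suppose also that $|e_t|\le1$. Given $T$ and $\delta\in(0,1)$, one can combine $\mathcal O(\log(2/\delta))$ copies of Algorithm~\ref{alg:main} so that, with probability at least $1-\delta$,
\[
\Reg(T)\le C\big(B_1T+(B_2+1)\sqrt{T\log(2/\delta)}\big).
\]
In case (b) this is at most $C\sqrt{\tilde dT\log K\log(2/\delta)}$.
\end{corollary}

\paragraph{Regret Lower Bound.}
The hard instances have standard Gaussian noise independent of the context. Hence $z_t=c_t$ is a perfect instrument for the context, and observing it does not help.

\begin{theorem}\label{thm:lower}
Let $T\ge1$ and $K\ge2$.
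\begin{itemize}
\item[(a)] For any positive nonincreasing summable $\mu$ and any integer $m\ge2$, there are a kernel and a context distribution satisfying Assumption~\ref{as:spec}, with $k(x,x)\le\max\{1,m\mu_m\}$, for which every algorithm has
\[
\E\,\Reg(T)\ge\frac T{12}\min\Big\{1,\sqrt{m/T},\sqrt{K\mu_m}\Big\}
\]
for some $f$ with $\|f\|_\cH\le1$ and $|f|\le1$.
\item[(b)] If $\tilde d\ge\log_2K$, there are a kernel of rank at most $\tilde d$ and a context distribution for which every algorithm has $\E\,\Reg(T)\ge C^{-1}\min\{T,\sqrt{\tilde dT\log K}\}$ for some $f\in\cH$ with $|f|\le1$.
\end{itemize}
\end{theorem}

Part (b) matches Theorem~\ref{thm:main}(b). For infinite rank, call a positive sequence $\mu$ \emph{$(\gamma,C_0)$-regular}, with $\gamma\in(0,1]$, if
\[
\sum_j\min\{\mu_j/\mu_m,(\mu_j/\mu_m)^\gamma\}\le C_0m\qquad\text{for all }m\ge1 .
\]
Let $\mathfrak R(\mu,K,T)$ be the minimax expected regret over all kernels and instances satisfying Assumptions~\ref{as:scale} and~\ref{as:spec} with $\|f\|_\cH\le1$. The learner is told $k$, $\mu$ and $T$.

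\begin{corollary}[Minimax regret]\label{cor:minimax}
Let $\mu$ be $(\gamma,C_0)$-regular, and suppose $m_*=\max\{m:m\le KT\mu_m\}$ is at least $2$. Then
\[
\mathfrak R(\mu,K,T)=\Theta\big(\min\{T,\sqrt{m_*T}\}\big),
\]
with constants depending only on $\gamma$ and $C_0$. For $\mu_j=j^{-2\nu/d}$ with $\nu>d/2$, and for all $K\ge2$ and $T\ge1$,
\[
\mathfrak R(\mu,K,T)=\Theta\Big(\min\Big\{T,\ K^{\frac d{4\nu+2d}}T^{\frac{\nu+d}{2\nu+d}}\Big\}\Big),
\]
with constants depending only on $\nu/d$.
\end{corollary}

\begin{remark}\label{rem:sob}
The power of $K$ also occurs for a standard kernel. Let a context be a list of $K$ points of $[0,1]^d$, and let an action select one of them. For integer $\nu>d/2$ and $K\le T^{d/(2\nu)}$, the last lower bound holds on the unit ball of the Sobolev space $H^\nu([0,1]^d)$, with a constant depending on $\nu$ and $d$. A related instance shows that the term $\varepsilon\sqrt KT$ in \eqref{eq:agn} is necessary when $\varepsilon\sqrt K\le1$.
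\end{remark}

\begin{remark}
Theorem~\ref{thm:main}(b) is consistent with the lower bounds in \cite{GZ}. Their Theorem 4.2 has an extra $\sqrt{\log(T/\tilde d)}$, but it is taken from \cite{LWZ}, whose contexts are not i.i.d. Their Theorem 4.3 concerns a space of total dimension $K\tilde d$.
\end{remark}

\section{Future Directions}

Our bounds match for finite rank and for regular spectra. We have not determined the minimax regret up to constants for other spectra, such as exponential decay. We also do not know whether the factor $\sqrt{\log(KT)}$ in \eqref{eq:agn} is needed. The algorithm updates its policy more often than that of \cite{GZ}, its constants are large, and we have not tested it numerically. A simpler method with the same guarantees would be useful.

\appendix

\section{Regression Method}

We use the tangent inequality for the concave log-determinant. For positive semidefinite trace-class operators $X$ and $Y$,
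\begin{equation}\label{eq:tangent}
\log\det(\Id+X)\le\log\det(\Id+Y)+\tr[(\Id+Y)^{-1}(X-Y)].
\end{equation}
Taking $Y=\E X$ gives Jensen's inequality, $\E\log\det(\Id+X)\le\log\det(\Id+\E X)$.

\begin{proof}[Proof of Theorem~\ref{thm:regress}]
For $j\in\cE_i$, define
\[
f_j=\ip{u_j}{f(c_i,\cdot)},\qquad b_j=\sum_l\alpha_{jl}f_l-f_j,\qquad V_j=\sum_l\frac{h_j}{h_l}\alpha_{jl}^2 .
\]
For $a\in A(c_0)$, the vector $\one_a-\bar p(c_0)$ lies in the range of $H(c_0)$. Hence $f_p(c_0,a)=\sum_{j\in\cE_0}\ip{u_j}{\one_a-\bar p(c_0)}f_j$. The decomposition therefore holds with
\[
b(c_0,a)=\sum_{j\in\cE_0}\ip{u_j}{\one_a-\bar p(c_0)}b_j,\qquad
\xi(c_0,a)=\sum_l\chi_l(a)(Y_l-f_l).
\]

\emph{Noise.}
Condition on all $N$ contexts, and let $(x_l)$ be real numbers. For $i\ge1$ and $l\in\cE_i$, \eqref{eq:iv} gives $\E Y_l=f_l$. Since $\E[y_i^2\mid c_i,a_i,\zeta_i]\le4$, it also gives
\[
\E\Big(\sum_{l\in\cE_i}x_lY_l\Big)^2\le4\sum_{l\in\cE_i}x_l^2/h_l .
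\]
For $i=0$ the labels vanish, and $\sum_{l\in\cE_0}h_lf_l^2=f(c_0,\cdot)^\top H(c_0)f(c_0,\cdot)\le1$. By Cauchy--Schwarz, $(\sum_{l\in\cE_0}x_lf_l)^2\le\sum_{l\in\cE_0}x_l^2/h_l$. Now $\xi$ is a constant, coming from $i=0$, plus independent centered terms, coming from $i\ge1$. Taking $x_l=\chi_l(a)$ proves the first bound.

\emph{Symmetry.}
By the definition of $H(c_0)$, and because $\|\one_a-\bar p\|_2^2\le2$,
\[
\sum_ap(c_0,a)v(c_0,a)=4\sum_{j\in\cE_0}V_j,\qquad
\max_{a\in A(c_0)}b(c_0,a)^2\le2\sum_{j\in\cE_0}b_j^2 .
\]
The definitions of $V_j$ and $b_j$ treat the $N$ i.i.d.\ contexts symmetrically. Each sum over $\cE_0$ thus has expectation $1/N$ times that of the sum over all $j$. As $N\ge n$, it remains to show
\begin{equation}\label{eq:total}
\E\sum_jV_j\le\Gamma_A(\lambda),\qquad \E\sum_jb_j^2\le N\beta(\lambda)^2/2 .
\end{equation}

\emph{The case $\lambda=0$.}
Here $f_l=\ip f{\psi_l}_\cH$, and $\psi_j$ lies in the range of $W$. So $\sum_l\alpha_{jl}f_l=\ip{\psi_j}{W^\dagger Wf}_\cH=f_j$, and $b_j=0$. Also $\sum_jV_j=\sum_jh_j\ip{\psi_j}{W^\dagger\psi_j}_\cH=\operatorname{rank}W\le\tilde d$.

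\emph{The case $\lambda>0$.}
Let $h_{(1)}>\dots>h_{(Q)}$ be the distinct rates. Write $W_{(s)}$ for the common value of $W_j$ when $h_j=h_{(s)}$, and put $W_{(0)}=N\lambda\Id$. Since $\alpha_{jl}=0$ unless $h_l\ge h_j$,
\[
V_j\le\sum_l\alpha_{jl}^2\le\ip{\psi_j}{W_j^{-1}\psi_j}_\cH .
\]
Applying \eqref{eq:tangent} and telescoping,
\[
\sum_jV_j\le\sum_{s=1}^Q\tr\big[W_{(s)}^{-1}(W_{(s)}-W_{(s-1)})\big]\le\log\det\frac{W_{(Q)}}{N\lambda}.
\]
The vectors $(u_j)_{j\in\cE_i}$ are orthonormal and supported on $A(c_i)$. Bessel's inequality gives
\[
\sum_{j\in\cE_i}\psi_j\otimes\psi_j\preceq\sum_{a\in A(c_i)}\phi(c_i,a)\otimes\phi(c_i,a).
\]
Jensen's inequality now proves the first part of \eqref{eq:total}.

For the second part, let $L_0(g)=N\lambda\|g\|_\cH^2$ and
\[
L_s(g)=L_0(g)+\sum_{l:\,h_l\ge h_{(s)}}\big(\ip g{\psi_l}_\cH-f_l\big)^2 ,
\]
with minimizer $g_s$. If $h_j=h_{(s)}$, then $b_j=\ip{g_s}{\psi_j}_\cH-f_j$. Consequently
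\[
\min L_s=L_{s-1}(g_s)+\sum_{j:\,h_j=h_{(s)}}b_j^2\ge\min L_{s-1}+\sum_{j:\,h_j=h_{(s)}}b_j^2 .
\]
Sum over $s$ and use Bessel's inequality again. For every $g\in\cH$,
\[
\sum_jb_j^2\le L_Q(g)\le N\lambda\|g\|_\cH^2+\sum_{i=0}^{N-1}\sum_a(f-g)(c_i,a)^2 .
\]
Take expectations and then the infimum over $g$.
\end{proof}

\section{Leverage Scores}

\begin{lemma}\label{lem:lev}
Let $\omega$ be the prior \eqref{eq:prior}, built from $N$ i.i.d.\ contexts. Then $\Prob(\omega(c)=0)\le2\Gamma(\lambda)/N$ for a fresh $c$.

Moreover, let $A$ be any random map such that, for every $c$, the set $A(c)\subseteq\supp\omega(c)$ has $\omega(c)$-mass at most $x$. Then for all $\kappa,\theta\in(0,1]$,
\[
\E\,\Gamma_A(\theta^2\lambda)\le\Gamma(\lambda/\kappa)+\frac{4x}{\kappa\theta^2}\Gamma(\lambda).
\]
\end{lemma}

\begin{proof}
Write $S_c=\Phi_c\Phi_c^*$, where $\Phi_c:\mathbb R^K\to\cH$ sends $\one_a$ to $\phi(c,a)$. For i.i.d.\ contexts, put $F_s=\E\log\det(\Id+\sum_{i\le s}S_{c_i}/(N\lambda))$. The increments
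\[
F_{s+1}-F_s=\E\log\det\Big(\Id+\Phi_c^*\Big(N\lambda\Id+\sum_{i\le s}S_{c_i}\Big)^{-1}\Phi_c\Big)
\]
are nonincreasing in $s$. Hence $F_{N+1}-F_N\le F_N/N\le\Gamma(\lambda)/N$, where the last step is Jensen's inequality. Since $\det(\Id+X)\ge1+\tr X$ for $X\succeq0$, we obtain $\E\log(1+\rho(c)/N)\le\Gamma(\lambda)/N$. The inequality $\min\{1,z\}\le2\log(1+z)$ then gives
\begin{equation}\label{eq:trunc}
\E\min\{\rho(c),N\}\le2\Gamma(\lambda).
\end{equation}
Markov's inequality proves the first claim.

For the second, apply \eqref{eq:tangent} with $X=S_A/(\theta^2\lambda)$ and $Y=\kappa\hat S/\lambda$. Because $\Id+Y\succeq(\kappa/\lambda)(\hat S+\lambda\Id)$,
\[
\Gamma_A(\theta^2\lambda)\le\log\det(\Id+\kappa\hat S/\lambda)+\frac1{\kappa\theta^2}\,\E_c\sum_{a\in A(c)}\rho(c,a).
\]
By \eqref{eq:prior}, the inner sum is at most $2x\min\{\rho(c),N\}$. This holds for every realization, so $A$ may depend on $\hat S$. Take expectations, using Jensen's inequality and \eqref{eq:trunc}.
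\end{proof}

\section{Regret Analysis}

Below, the inputs of a routine may be random, provided they are determined before the call. We apply Theorem~\ref{thm:regress} conditionally on the past and then average. Comparison sub-policies $q$ appear only in the analysis and may depend on $f$.

\subsection{Scores}

\begin{lemma}\label{lem:index}
Fix $\epsilon,\theta>0$. Let the sub-policies $w,q$ and the function $G\ge0$ be determined before a call $\Regress(p,\pi,n,\lambda)$. Suppose $\supp q\subseteq\supp w$ and $p\ge\frac12w\epsilon/(\epsilon+G)$. Put $\sigma=\theta(\epsilon+G)$ and $U=\hat f+v/\sigma-\sigma$. Then
\[
q[(f_p-U)_+]\le\beta(\lambda)+\tfrac54\theta(\epsilon+q[G]),\qquad
w[(U-f_p)_+]\le\beta(\lambda)+\frac{5\,p[v]}{2\theta\epsilon}.
\]
\end{lemma}

\begin{proof}
We use $(x-z)_+\le x^2/(4z)$ for $z>0$. First,
\[
(f_p-U)_+\le|b|+\sigma+(|\xi|-v/\sigma)_+ .
\]
Given the past and the contexts, the last term has mean at most $\sigma/4$. This includes the case $v=0$, where $\xi=0$ almost surely. Sum against $q$ and use $\E\max_a|b|\le\beta(\lambda)$. Second,
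\[
(U-f_p)_+\le|b|+v/\sigma+\xi^2/(4\sigma).
\]
The last two terms have total conditional mean at most $5v/(4\sigma)$. Sum against $w$ and use $w/\sigma\le2p/(\theta\epsilon)$.
\end{proof}

\begin{lemma}\label{lem:probe}
Consider a call $U=\Probe(w,\pi,n,\theta)$ with $\theta\le1$, and let $\epsilon=\sqrt{D/n}$. Suppose that, for a number $\beta_0$,
\begin{equation}\label{eq:cond}
\Gamma(\lambda)\le D,\qquad\beta(\lambda)\le\beta_0,\qquad
\E\,\Gamma_{\supp w}(\theta^2\lambda)\le\theta^2D,\qquad\beta(\theta^2\lambda)\le\theta\beta_0 .
\end{equation}
The call uses at most $4n/3$ rounds, and its expected regret is at most $2n(\pi[\Delta]+\beta_0)+107\sqrt{Dn}$.

Moreover, there is a random function $\tilde f$, differing from $f$ by a function of the context alone, such that
\[
q[(\tilde f-U)_+]\le3q[\Delta]+18\theta(\epsilon+\beta_0),\qquad
w[(U-\tilde f)_+]\le10\theta(\epsilon+\beta_0)
\]
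for every sub-policy $q$ determined before the call with $\supp q\subseteq\supp w$.
\end{lemma}

\begin{proof}
The budgets $4^{i-M}n=D/\epsilon_i^2$ sum to at most $4n/3$.

Consider step $i<M$, where $p=(\pi+w_i)/2$. Theorem~\ref{thm:regress} gives $p[v]\le4\epsilon_i^2$. Let $Z=|\ip\pi{\hat f-f_p}|$. Since $\pi\le2p$,
\[
\E Z\le\beta_0+\sqrt{\pi[v]}\le\beta_0+3\epsilon_i .
\]
Lemma~\ref{lem:index}, with $1/5$ in place of $\theta$, gives
\[
q[(f_p-U_i)_+]\le\beta_0+\tfrac14(\epsilon_i+q[G_i]),\qquad w[(U_i-f_p)_+]\le\beta_0+50\epsilon_i .
\]

\emph{Good actions have small estimated gaps.}
We have $\ip\pi{f_p}-f_p=\Delta-\ip\pi\Delta\le\Delta$. Hence $G_{i+1}\le\Delta+Z+(f_p-U_i)_+$, and
\[
q[G_{i+1}]\le q[\Delta]+2\beta_0+\tfrac{13}4\epsilon_i+\tfrac14q[G_i].
\]
As $G_1=0$ and $\epsilon_{i+1}=\epsilon_i/2$, induction gives
\begin{equation}\label{eq:G}
q[G_i]\le2q[\Delta]+3\beta_0+13\epsilon_i\qquad(1\le i\le M).
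\end{equation}

\emph{Exploration is cheap.}
The same identity gives $\Delta\le\ip\pi\Delta+Z+G_{i+1}+(U_i-f_p)_+$ on $\supp w$. Sum this against $w_{i+1}$, using $w_{i+1}\le w$ and $\ip{w_{i+1}}{G_{i+1}}\le\epsilon_{i+1}$. We obtain
\[
w_{i+1}[\Delta]\le\pi[\Delta]+2\beta_0+107\epsilon_{i+1}.
\]
The corresponding bound holds for $w_1$, because $\Delta\le2\le2\epsilon_1$. A round in step $i\le M$ has expected regret at most $\pi[\Delta]+w_i[\Delta]/2$. The regret bound follows from $\sum_i4^{i-M}n\epsilon_i\le2\sqrt{Dn}$.

\emph{The last step.}
Here $p=w_M/2$ has the same support as $w$, so $p[v]\le4\theta^2\epsilon^2$ by \eqref{eq:cond}. Take $\tilde f=f_p$. Lemma~\ref{lem:index} and \eqref{eq:G} give
\[
q[(\tilde f-U)_+]\le\theta\beta_0+\tfrac54\theta\big(14\epsilon+3\beta_0+2q[\Delta]\big),\qquad
w[(U-\tilde f)_+]\le\theta\beta_0+10\theta\epsilon .
\]
These imply the stated bounds.
\end{proof}

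\begin{lemma}\label{lem:top}
In the setting of Lemma~\ref{lem:probe}, suppose $|w|,|q|\in\{0,1\}$ at every context, and let $\tau=\Top(w,U)$. Then
\[
\E\big[\ip\tau\Delta\,\ind{|q|=1,\ \ip qU\le\ip\tau U}\big]\le4q[\Delta]+178\,\theta(\epsilon+\beta_0).
\]
\end{lemma}

\begin{proof}
On the indicated event, $q$ and $\tau$ are both probability vectors, so the shift in $\tilde f$ cancels. Using $\tau\le16w$,
\[
\ip\tau\Delta=\ip q\Delta+\ip{q-\tau}{\tilde f}\le\ip q\Delta+\ip q{(\tilde f-U)_+}+16\ip w{(U-\tilde f)_+}.
\]
The right side is nonnegative everywhere. Take its expectation and apply Lemma~\ref{lem:probe}.
\end{proof}

\subsection{Regret upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\beta_0=\sqrt{2\lambda}\|f\|_\cH$ in case (a), $\beta_0=0$ in case (b), and $\beta_0=\beta(\lambda)$ in case (c). We prove
\begin{equation}\label{eq:goal}
\E\,\Reg(T)\le C\big(T\beta_0+\sqrt{JDT}\big).
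\end{equation}
Substituting the parameters gives all three claims. Fix an epoch $m\ge1$, and let $\epsilon=\sqrt{4JD/2^m}$, so that $\sqrt{D/n_r}=2^r\epsilon$.

\emph{Step 1: the surviving sets shrink.}
Fix a context. By (T2), each step of level $r$ multiplies the total mass of $\Omega$ by at most $1+15/16<2$. The weight of an action in $A_{r+1}$ is multiplied by at least $16^{J/2}=4^J$ during the level. Thus $4^J\omega(A_{r+1})\le2^J\omega(A_r)$, and
\begin{equation}\label{eq:mass}
\omega(A_r)\le2^{-Jr}.
\end{equation}
In all three settings, every nonzero value of $\omega$ exceeds $2^{-JR}$. Hence $A_R$ is empty. Also, $\tau_{r,s}$ and $\pi^{(r)}$ are probability vectors on $A_r$ when $A_r$ is nonempty, and are zero otherwise. For $\pi^{(r)}$ this follows by backward induction.

\emph{Step 2: every call of \Probe\ satisfies \eqref{eq:cond}.}
In cases (b) and (c), the only level has $\theta_0=1$, and the claim is immediate. In case (a), the conditions on $\beta$ follow by taking $g=f$ in its definition. For $\kappa\in(0,1]$ and $z\ge0$,
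\[
\log(1+\kappa z)\le\min\{\kappa z,(\kappa z)^\gamma/\gamma\}\le\kappa^\gamma\min\{z,z^\gamma\}/\gamma .
\]
Therefore $\Gamma(\lambda/\kappa)\le\kappa^\gamma D_\gamma(\lambda)/\gamma$. In particular, $\Gamma(\lambda)\le D$. A call at level $r$, forward or backward, has $\supp w\subseteq A_r$. By \eqref{eq:mass}, Lemma~\ref{lem:lev} applies with $x=2^{-Jr}$. Take $\kappa=2^{-8r/\gamma}$, and recall that $\theta_r^2=2^{-8r}$ and $J\ge16+8/\gamma$. Then
\[
\E\,\Gamma_{\supp w}(\theta_r^2\lambda)\le\big(2^{-8r}+4\cdot2^{-r(J-8-8/\gamma)}\big)\frac{D_\gamma(\lambda)}\gamma\le\theta_r^2D .
\]

\emph{Step 3: the new incumbent is good.}
Define
\[
\eta_r=178\cdot8^{-r}(\epsilon+\beta_0),\qquad
\ell_r=\E\big[\ip{\pi^{(r)}}\Delta\,\ind{a^*\in A_r}\big].
\]
Then $\ell_R=0$, and $\eta_r$ bounds the error term $178\,\theta_r(2^r\epsilon+\beta_0)$ of Lemma~\ref{lem:top} at level $r$.

At forward step $(r,s)$, apply that lemma to $q=\one_{a^*}\ind{a^*\in A_r}$, for which $q[\Delta]=0$. By (T3),
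\begin{equation}\label{eq:forward}
\E\big[\ip{\tau_{r,s}}\Delta\,\ind{a^*\in A_r\text{ is unmarked at step }(r,s)}\big]\le\eta_r .
\end{equation}
For the backward step at level $r$, define $q_r$ at each context as follows.
\begin{itemize}
\item If $a^*\in A_{r+1}$, let $q_r=\pi^{(r+1)}$.
\item If $a^*\in A_r\setminus A_{r+1}$, let $q_r$ be the average of $\tau_{r,s}$ over the steps $s$ at which $a^*$ was unmarked. There are at least $J/2$ such steps.
\item Otherwise let $q_r=0$.
\end{itemize}
This sub-policy is determined before the backward call, and \eqref{eq:forward} gives $q_r[\Delta]\le\ell_{r+1}+2\eta_r$. The vector normalized to form $w$ has mass at most $2$, so $q_r\le4w$. By (T1), $\ip{q_r}U\le\ip{\pi^{(r)}}U$ whenever $a^*\in A_r$. Lemma~\ref{lem:top} now gives $\ell_r\le4\ell_{r+1}+9\eta_r$. Hence
\[
\ell_0\le9\sum_r4^r\eta_r\le C(\epsilon+\beta_0).
\]
We have $a^*\in A_0$ unless $\omega(c)=0$. That event is impossible under the uniform prior. Under the leverage prior, Lemma~\ref{lem:lev} with $N=2^{m-1}$ bounds its probability by $\min\{1,4D/2^m\}\le\epsilon$. Thus $\pi_{m+1}[\Delta]\le\ell_0+2\epsilon$. Since also $\pi_1[\Delta]\le2$ and $JD\ge1$,
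\begin{equation}\label{eq:inc}
\pi_m[\Delta]\le C\big(\beta_0+\sqrt{JD/2^m}\big)\qquad\text{for all }m\ge1 .
\end{equation}

\emph{Step 4: summation.}
Each level makes $J+1\le2J$ calls. In total they use at most $2J\cdot\frac43\sum_rn_r\le2^m$ rounds, so they fit in the epoch. By Lemma~\ref{lem:probe} and \eqref{eq:inc}, the expected regret of the epoch is at most
\[
2^m\pi_m[\Delta]+2J\sum_r\Big(2n_r(\pi_m[\Delta]+\beta_0)+107\sqrt{Dn_r}\Big)
\le C\big(2^m\beta_0+\sqrt{JD\,2^m}\big).
\]
Epoch $m$ starts in round $2^m$, and completing the last epoch can only increase regret. Summing over $2^m\le T$ proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hp}]
We use the median trick. Let $L=\lceil8\log(2/\delta)\rceil$. If $L>T$, the claim follows from $\Reg(T)\le2T$. Otherwise set
\[
n=\lceil2T/L\rceil,\qquad B=4\big(B_1n+(B_2+4)\sqrt n\big).
\]
Run $L$ independent copies in sweeps. In each sweep, every active copy plays one round, using only its own data. Let $X_l(s)$ be the total reward of copy $l$ after $s$ of its rounds. After sweep $s$, compute a median of these totals, counting retired copies as $-\infty$. Retire every copy that is more than $2B$ below the median.

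The acting copy is chosen before the context is seen. We may therefore give each copy its own i.i.d.\ stream, and define $X_l(s)$ as if that copy were never retired. Put $y_t^*=f(c_t,a^*(c_t))+e_t\in[-2,2]$ and $\bar y=\E y_t^*$. Then $X_l(s)-s\bar y$ is a centered i.i.d.\ sum minus the regret of copy $l$. Doob's inequality gives
\[
\E\max_{s\le n}|X_l(s)-s\bar y|\le B/4 .
\]
Call a copy \emph{good} if this maximum is at most $B$. The copies are good independently, each with probability at least $3/4$. By Hoeffding's inequality, more than half are good with probability at least $1-e^{-L/8}\ge1-\delta/2$.

On this event, induction on $s\le n$ shows that the median is within $B$ of $s\bar y$ and that no good copy is retired. Round $T$ is therefore reached within $n$ sweeps. A copy that has played $s\ge1$ rounds was active after sweep $s-1$, so its total is at least $s\bar y-3B-4$. Hence $\sum_{t\le T}y_t\ge T\bar y-L(3B+4)$.

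By Hoeffding's inequality again, $\sum_{t\le T}y_t^*\le T\bar y+\sqrt{8T\log(2/\delta)}$ with probability at least $1-\delta/2$. Subtract the two bounds and use $Ln\le3T$.
\end{proof}

\subsection{Regret lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $\epsilon=\frac13\min\{1,\sqrt{m/T},\sqrt{K\mu_m}\}$, $Q=\min\{K,m\}$ and $L=\lfloor m/Q\rfloor$. Then $Q\ge2$ and $m/2\le LQ\le m$. Contexts are uniform on $\{1,\dots,L\}$. The features $\phi(l,a)$ with $a\le Q$ are mutually orthogonal with squared norm $L\epsilon^2$. All other features are zero.

The operator $S/K$ has $LQ\le m$ nonzero eigenvalues, each equal to $\epsilon^2/K\le\mu_m$. So Assumption~\ref{as:spec} holds. If $K\le m$ then $L\epsilon^2\le m\mu_m$, and otherwise $L\epsilon^2\le1$. For $z\in\{1,\dots,Q\}^L$, the function $f_z(l,a)=\epsilon\ind{a=z_l}$ has RKHS norm one.

Draw $z$ uniformly. Fix $l$ and the coordinates of $z$ other than $z_l$. Let $\Prob_a$ be the law of the interaction when $z_l=a$. Let $\Prob_0$ be its law when all mean rewards at context $l$ are zero. If $N_a$ counts the rounds with $(c_t,a_t)=(l,a)$, then
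\[
\mathrm{KL}(\Prob_0,\Prob_a)=\epsilon^2\,\E_0N_a/2,\qquad\sum_{a\le Q}\E_0N_a\le T/L .
\]
Let $P_t(a)$ be the probability, given the history, that the learner would play $a$ at context $l$ in round $t$. By Pinsker's and Jensen's inequalities,
\[
\frac1Q\sum_{a\le Q}\E_aP_t(a)\le\frac1Q+\frac\epsilon2\sqrt{\frac T{LQ}}\le\frac12+\frac{\sqrt2}6\le\frac34 .
\]
The context $c_t$ is independent of the history. Averaged over $z$, each round therefore has regret at least $\epsilon/4$.

(b) Let $Q=\lfloor\log_2K\rfloor$, $L=\lfloor\tilde d/Q\rfloor$ and $\epsilon=\min\{1,\frac Q2\sqrt{L/T}\}$. Contexts are uniform on $\{1,\dots,L\}$. Label the actions by all vectors in $\{\pm1\}^Q$, repeating labels if necessary. For $z\in\{\pm1\}^{L\times Q}$, let $f_z(l,a)=\epsilon\ip{z_l}a/Q$. These functions lie in a space of dimension $LQ\le\tilde d$.

Flipping one entry of $z$ changes the law of the interaction by a KL divergence of $2T\epsilon^2/(LQ^2)\le1/2$. The total variation distance is then at most $1/2$. For uniform $z$, each coordinate of $a_t$ thus differs from that of $z_{c_t}$ with probability at least $1/4$. Each such error costs $2\epsilon/Q$, so the average regret is at least $\epsilon T/2$. Finally, $LQ^2\ge\tilde dQ/2$.
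\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
For the lower bound, use Theorem~\ref{thm:lower}(a) with $m=m_*$. For the upper bound, take $\lambda=K\mu_{m_*+1}<(m_*+1)/T$. Regularity gives $D_\gamma(\lambda)\le C_0(m_*+1)$. Now apply Theorem~\ref{thm:main}(a) and $\Reg(T)\le2T$.

Let $\mu_j=j^{-s}$ with $s=2\nu/d>1$, and take $\gamma=1/(2s)$. This sequence is regular, since
\[
\sum_{j\le m}(m/j)^{1/2}+\sum_{j>m}(m/j)^s\le\Big(2+\frac1{s-1}\Big)m .
\]
Here $m_*=\lfloor(KT)^{d/(2\nu+d)}\rfloor$, which gives the stated rate when $m_*\ge2$. Otherwise $KT<2^{1+s}$, and it suffices to use $\Reg(T)\le2T$ and Theorem~\ref{thm:lower}(a) with $m=2$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:sob}]
Use the construction in part (a) with $\mu_j=j^{-2\nu/d}$ and $m=m_*$. The condition $K\le T^{d/(2\nu)}$ gives $m\ge K$, so $Q=K$. Place the $LK\le m$ pairs $(l,a)$ at points of $[0,1]^d$ with separation of order $m^{-1/d}$. Extend $f_z$ to the cube as a sum of $L$ disjoint smooth bumps of height $\epsilon$ and radius of that order. Its squared $H^\nu$ norm is $\mathcal O(L\epsilon^2m^{2\nu/d-1})$. This is $\mathcal O(1)$, because $L\le m/K$ and $\epsilon^2\le Km^{-2\nu/d}$. After reducing $\epsilon$ by a constant factor, the testing argument applies unchanged.

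For the second claim, use the same functions $f_z$ with $m=\max\{2,T\}$ and $\epsilon=\varepsilon\sqrt K/3$. Then $\|f_z\|_{L^2}=\epsilon/\sqrt K\le\varepsilon$, so $f_z$ is within $\varepsilon$ of the zero function in any RKHS on this domain. The average regret is at least $\varepsilon\sqrt KT/12$.
\end{proof}

\end{document}
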